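# Message Batching with Arbitrary Traffic and Slotted Renewal Sampling—A Constant-Competitive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a sensor node that batches messages and must spend preamble energy to find a sleeping receiver. Time is slotted, and the receiver's hidden sampling times form a stationary renewal process, independent of the traffic, whose distribution is known and has finite variance. We construct a causal policy that uses no traffic model. On every arrival sequence, its expected cost (delay plus weighted preamble energy) is within an absolute constant factor of that of the best policy that knows all arrivals in advance. The factor depends neither on the sampling distribution nor on the weight. The proof shows that, up to constant factors, this partially observed control problem is a deterministic batching problem in which the price of a transmission is a subadditive function of the time since the previous one. We also show that no absolute constant is attainable by policies that stay silent when the buffer is empty, or by any causal policy if the sampling process is only assumed stationary. The constant we obtain is large, and we do not bound the complexity of computing the policy.

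**Keywords** Wireless sensor network · Batching · Low-power listening · Competitive analysis · Renewal process

## 1 Introduction

The radio of a node in a Wireless Sensor Network (WSN) has to be switched off most of the time if its battery is to last. Under Low-Power Listening (LPL) (Polastre et al. 2004; Buettner et al. 2006), a receiver wakes only to sample the channel, and a sender attracts its attention by emitting preamble packets until one of them meets a sampling event. The preamble can cost much more energy than the message it announces.

Ning and Cassandras (2010) proposed sharing this cost among several messages. Their sender waits for a time $W$ after a message enters an empty buffer and then transmits a continuous preamble. They find the best $W$ for Poisson arrivals and sampling. For a known renewal sampling process and unknown traffic, they tune $W$ on line by perturbation analysis, and they close by asking for a good hybrid of time-based and queue-length-based batching. Tuning one parameter leaves the underlying question open: how close can a sender with no traffic information come to the best of *all* policies, including those that know the traffic exactly?

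The difficulty is that a transmission also buys information. A successful preamble reveals a sampling time, which makes the next preamble cheaper until the information goes stale. WiseMAC (El-Hoiydi and Decotignie 2004) exploits this for a periodic receiver with clock drift, and Wu et al. (2009) optimize wake-up windows under a specific model of synchronization error. A general policy may interrupt its preamble, aim it at likely sampling times, or contact the receiver with nothing to send. A sender that foresees a burst of messages can also resynchronize cheaply ahead of it.

Earlier batching theory, from the control of batch service queues (Deb and Serfozo 1973) onward, largely treats service as available on demand. For arbitrary arrivals and a fixed price per transmission, one obtains the TCP acknowledgment problem. Its optimal competitive ratio is 2 for deterministic policies (Dooly et al. 2001) and $e/(e-1)$ for randomized ones (Seiden 2000; Karlin et al. 2003). Tseng and Hsu (2019) allow an on-off channel, but its current state is observed for free. Constant ratios need not survive generalization: the deterministic ratio for $n$ packets is $\Theta(\log n)$ under general batch delay costs (Bhore et al. 2026), and for total flow time it grows with the spread of processing times when service takes time (Lu et al. 2026). We know of no competitive guarantee for batching when service opportunities are hidden and have to be searched for.

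We work in slotted time with a stationary renewal sampling process of known distribution and finite variance, independent of the traffic. We make three contributions.

1. We characterize the link. There is a function $\varphi$, determined by the sampling distribution, such that every policy pays at least a constant times $\varphi(\tau)$, on average, for a gap of length $\tau$ between contacts (Theorem 2). Conversely, contact requests revealed on line, at least a mean residual sampling time apart, can be served at a constant times this price with nearly minimal mean latency (Theorem 3).
2. We determine the optimal cost of every arrival sequence up to absolute constants, and give a causal policy within an absolute constant of it (Theorem 4).
3. We show that time-based, queue-length-based and hybrid batching admit no such guarantee, even for periodic traffic (Theorem 5). Without the renewal assumption, no causal policy does (Theorem 6).

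Our constant is $2^{30}$ and has not been optimized; the content of the result is that it is the same for all sampling distributions. Several tools are borrowed. The rule of balancing delay against price is that of Dooly et al. (2001). The comparison of quantiles in Theorem 1 follows a pattern familiar from minimum latency and min-sum covering (Blum et al. 1994; Feige et al. 2004). The scales in Theorem 2 are the standard discretization of a quasi-concave function (Brudnyi and Krugljak 1991), and Section 5.1 uses the usual doubling technique.

Section 2 sets up the model. Section 3 shows that any search for the receiver can be made fast at little extra cost, and Section 4 uses this to bound the energy of all policies from below. The on-line policy is constructed in Section 5. Section 6 contains the two impossibility results, and Section 7 concludes.

## 2 Problem description and slotted model

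### 2.1 Preamble control problem

A slot is the duration of one preamble packet, and slot $t$ ends at time $t$. The inter-sampling time $X$ takes values in $\{1,2,\ldots\}$, with known distribution $g$, mean $m$ and $E[X^2]<\infty$. These assumptions hold throughout Sections 2–5.

A *delayed process* is a random set $\mathcal S=\{F,\,F+X_1,\,F+X_1+X_2,\ldots\}$ of sampling slots, where the $X_i$ are independent copies of $X$ and $F$ is an independent positive integer. It is *fresh* if $F$ is distributed as $X$, and *stationary* if $\Pr(F=x)=\Pr(X\ge x)/m$. Let $S(t)$ be the first sampling slot strictly after $t$, and let $F_t=S(t)-t$.

The receiver follows the stationary process. Hence, for every integer $t\ge0$,

$$E[F_t]=\rho:=\frac{E[X(X+1)]}{2m}\ge1. \tag{1}$$

For a fresh process, the inequality of Lorden (1970) states that

$$E[F_t]\le E[X^2]/m\le2\rho\qquad\text{for all }t\ge0. \tag{2}$$

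Messages arrive at integer times $0\le a_1\le a_2\le\cdots$, finitely many at each time. The sequence $a$ is arbitrary but does not depend on $\mathcal S$. In each slot the sender either sleeps or sends a preamble packet, which we call a *probe*. A probe in a sampling slot $t$ is a *contact*, and it delivers all waiting messages with $a_j<t$. The sender learns which of its probes are contacts and observes nothing else about $\mathcal S$. It may probe when its buffer is empty.

A *causal* policy decides on slot $t$ using the outcomes of earlier probes and the arrivals up to time $t-1$. A *clairvoyant* policy may use the whole sequence $a$ as well. Both may randomize. Let $D_j$ be the delay of message $j$, and let $P_N$ be the number of probes up to and including the delivery of message $N$. For a weight $\alpha>0$, define

$$C_N(\pi,a)=E\Big[\sum_{j=1}^N D_j+\alpha P_N\Big],\qquad \mathrm{OPT}_N(a)=\inf_{\pi\text{ clairvoyant}}C_N(\pi,a).$$

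The long-run cost per message is $J(\pi)=\limsup_N C_N(\pi,a)/N$, where the expectation also covers $a$ if the arrivals are random. This is the slotted form of the objective $\bar D+\alpha\bar Q$ of Ning and Cassandras (2010).

### 2.2 Schedules and the price of a contact

A *schedule* is an infinite set $A$ of positive integers, probed until the first contact. On a delayed process, its contact time and energy are

$$T_A=\min(A\cap\mathcal S),\qquad e_A=|A\cap[1,T_A]|.$$

We omit the subscript when it is clear. The schedule is *proper* if $E[e_A]<\infty$, in which case $T_A<\infty$ a.s. The *search cost* of the process is $V=\inf_A E[e_A]$, and $1\le V\le E[F]$. We write $V_0$ for the search cost of the stationary process.

We will repeatedly use two observations. First, condition on an event of positive probability determined by $\mathcal S\cap[1,t]$. The sampling slots after $t$, counted from $t$, then form a delayed process. This process is fresh if the event implies $t\in\mathcal S$.

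Second, between two contacts the sender observes only failures. Fix the arrivals, the random choices of the policy and the history up to a contact. The slots to be probed until the next contact then form a fixed set. If that contact occurs a.s., we may regard the set as a schedule, since appending later slots to a finite set changes nothing. The same applies before the first contact.

In particular, suppose that $\psi\ge0$ satisfies $E[\psi(T_A)]\le E[e_A]$ for every proper schedule on a fresh process. Let $z_0<\cdots<z_p$ be the contacts of any policy up to a finite stopping time $z_p$. Conditioning at each contact gives

$$E\Big[\sum_{l=1}^p\psi(z_l-z_{l-1})\Big]\le E\big[\text{number of probes in }(z_0,z_p]\big]. \tag{3}$$

Write $\wedge$ for minimum and $\vee$ for maximum. For real $L\ge1$ and $\tau>0$, define

$$k(L)=\inf_A\frac{E[e_A]}{E[T_A\wedge L]},\qquad K(L)=Lk(L),\qquad \varphi(\tau)=\tau\,k(\tau\vee\rho), \tag{4}$$

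where the infimum is over proper schedules on a fresh process. Thus $\varphi(\tau)=K(\tau)$ for $\tau\ge\rho$.

For each $L$, fix a schedule $A_L$ whose ratio in Eq. 4 is at most $\frac32k(L)$. The *crossing procedure for $L$* starts at a contact, follows $A_L$, and restarts $A_L$ after each of its contacts. It stops at its first contact that is at least $L$ after the start.

**Lemma 1** *The function $k$ is nonincreasing, $K$ is nondecreasing, both are continuous, and $1\le K\le V_0$. The function $\varphi$ is nondecreasing and subadditive. The crossing procedure for $L$ uses at most $3K(L)$ probes in expectation.*

*Proof* Monotonicity holds because $T\wedge L$ increases with $L$ and $(T\wedge L)/L$ decreases. Hence $K(L)\le K(L')\le(L'/L)K(L)$ for $L\le L'$, which gives continuity. It also follows that $\varphi$ is nondecreasing and $\varphi(\tau)/\tau$ is nonincreasing, so $\varphi$ is subadditive. Since $e_A\ge1$, we have $K\ge1$.

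Let $A$ be proper for the stationary process. For a positive integer $n$, the shifted schedule $A+n$ has the same expected energy. Given $F=x\le n-L$, it acts on a fresh process as the schedule $A+n-x$, for which $T\wedge L=L$. Therefore $E[e_A]\ge K(L)\Pr(F\le n-L)$. Letting $n\to\infty$ gives $K\le V_0$.

Finally, suppose that the crossing procedure makes $\nu$ runs, of lengths $T_1,\ldots,T_\nu$. Then $\sum_{i\le\nu}T_i\wedge L\le2L$. By Wald's identity, the expected number of probes is at most $\frac32k(L)E[\nu]E[T_1\wedge L]\le3K(L)$. □

## 3 Acceleration of a schedule

A schedule with low energy may let many sampling slots pass before it makes contact. We now show that this waiting is never needed, up to constant factors. The key is a maximum principle: if the probability of an undetected sampling event is capped in each slot of a window, the cap persists in all later slots, apart from sample paths that skip the window.

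**Lemma 2** *Consider a delayed process, a set $A$ of slots, an integer $n\ge1$ and $\theta>0$. There is a set $B\subset[1,n]$ with $|B|\le1/\theta$ such that, for every slot $x\ge1$,*

$$\Pr\big(x\in\mathcal S,\ F\le n,\ \mathcal S\cap(A\cup B)\cap[1,n]=\emptyset\big)\le\theta. \tag{5}$$

*Proof* For $t=1,\ldots,n$ in turn, let

$$f(t)=\Pr\big(t\in\mathcal S,\ \mathcal S\cap(A\cup B)\cap[1,t-1]=\emptyset\big),$$

and put $t$ in $B$ if $f(t)>\theta$. The events defining $f(t)$ for $t\in B$ are disjoint, so $|B|\le1/\theta$. For $x\le n$, the probability in Eq. 5 is zero if $x\in B$, and at most $f(x)\le\theta$ otherwise.

For $x>n$, decompose the event according to the last sampling slot $y\le n$. Its probability is $\sum_y f(y)h(y)$, summed over $y\in[1,n]\setminus(A\cup B)$, where

$$h(y)=\sum_{i\ge1}\Pr(y+X_1>n,\ y+X_1+\cdots+X_i=x).$$

Reverse the order of $X_1,\ldots,X_i$ in the $i$th term. This shows that $h(y)$ is the probability that the decreasing walk $x,\ x-X_1,\ x-X_1-X_2,\ldots$ first enters $(-\infty,n]$ at $y$. Hence $\sum_yh(y)\le1$. Every $f(y)$ in the sum is at most $\theta$, and Eq. 5 follows. □

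**Theorem 1** *Let $A$ be a proper schedule for a delayed process. There is a schedule $\hat A\supset A$ whose contact time $\hat T$ and energy $\hat e$ satisfy*

$$E[\hat e\wedge b]\le129\,E[e_A\wedge b]\qquad\text{for all }b\in[0,\infty], \tag{6}$$

$$E[(\hat T-t)^+]\le4E[F_t;\hat T>t]+64\rho\Pr(\hat T>t)\qquad\text{for all integers }t\ge0. \tag{7}$$

We call $\hat A$ the *acceleration* of $A$.

*Proof* We add probes to $A$ in consecutive windows $(s_{r-1},s_r]$, $r\ge1$, starting from $s_0=0$. Let $G_r=\{\hat T>s_r\}$ and $q_r=\Pr(G_r)$, so that $q_0=1$. If $q_{r-1}=0$, the construction stops. Otherwise, let $s_r>s_{r-1}$ and $b_r\ge1$ be the smallest integers such that

$$\Pr\big(S(s_{r-1})>s_r\mid G_{r-1}\big)\le\tfrac14,\qquad \Pr(e_A>b_r)\le q_{r-1}/8.$$

Apply Lemma 2 in this window, with $\theta=1/(8b_r)$, to the process after $s_{r-1}$ conditioned on $G_{r-1}$. Add the resulting set, which has at most $8b_r$ slots.

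On $G_r$, at least one of the following occurs:

- The window has no sampling slot. This contributes at most $q_{r-1}/4$.
- We have $e_A>b_r$. This contributes at most $q_{r-1}/8$.
- The window has a sampling slot, and one of the first $b_r$ elements of $A$ is a sampling slot. That element lies after $s_r$ because $A\subset\hat A$. By Eq. 5, this contributes at most $q_{r-1}b_r\theta=q_{r-1}/8$.

Therefore

$$q_r\le q_{r-1}/2. \tag{8}$$

*Energy.* We have $\hat e\le e_A+\sum_r8b_r1_{G_{r-1}}$. If $0\le y<b_r$, then $q_{r-1}<8\Pr(e_A>y)$, by the minimality of $b_r$ and the fact that $e_A\ge1$. Using Eq. 8,

$$\sum_rq_{r-1}(b_r\wedge b)=\int_0^b\sum_rq_{r-1}1\{y<b_r\}\,dy\le16\int_0^b\Pr(e_A>y)\,dy=16E[e_A\wedge b].$$

Since $x\mapsto x\wedge b$ is subadditive, Eq. 6 follows.

*Time.* For an integer $u$ with $s_{i-1}\le u<s_i$, define

$$Z_u=G_{i-1}\cap\{S(s_{i-1})>u\}\subset\{\hat T>u\}.$$

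The minimality of $s_i$ gives

$$\Pr(\hat T>u)\le q_{i-1}\le4\Pr(Z_u). \tag{9}$$

If $u$ lies in no such range, then $\Pr(\hat T>u)=0$ and we set $Z_u=\emptyset$. We may thus assume that $s_{r-1}\le t<s_r$ for some $r$. Summing Eq. 9 yields $E[(\hat T-t)^+]\le4E[\sum_{u\ge t}1_{Z_u}]$.

Suppose that $Z_u$ occurs with $u\ge t$, so that $\hat T>t$. Either $u<S(t)$, or the last sampling slot up to $u$ is later than $t$. In the second case that slot lies in a window $j\ge r$. By the definition of $Z_u$, the event $G_{j-1}$ then occurs and $s_j\le u<S(s_j)$. Consequently,

$$\sum_{u\ge t}1_{Z_u}\le F_t1\{\hat T>t\}+\sum_{j\ge r}F_{s_j}1\{G_{j-1},\ S(s_{j-1})\le s_j\}.$$

Condition on the first sampling slot of window $j$ and apply Eq. 2. The $j$th term of the last sum then has mean at most $2\rho q_{j-1}$. By Eqs. 8 and 9,

$$\sum_{j\ge r}q_{j-1}\le2q_{r-1}\le8\Pr(Z_t)\le8\Pr(\hat T>t).$$

This proves Eq. 7. □

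## 4 Energy lower bound

By definition, $k(L)E[T\wedge L]\le E[e]$ for each fixed $L$. We need this inequality with $L$ replaced by the random value $T\vee\rho$. Adding the bounds for different scales would lose a factor equal to the number of scales. We avoid this loss by showing that different scales are paid for by different parts of the distribution of $e$. The lemmas of this section concern a fresh process.

**Lemma 3** *For every schedule and every $L\ge\rho$, we have $E[T\wedge S(L)]\le4E[T\wedge L]$.*

*Proof* Write $T\wedge S(L)=X_1+\cdots+X_\nu$, where $\nu$ is a bounded stopping time. By considering the cases $T\le L$ and $T>L$, we see that $\sum_{i\le\nu}X_i\wedge L\le2(T\wedge L)$. Also, $(x-L)^+\le x^2/(4L)$ and $E[X^2]\le2m\rho$ imply $E[X\wedge L]\ge m/2$. Two applications of Wald's identity give

$$E[T\wedge S(L)]=mE[\nu]\le2E[\nu]E[X\wedge L]\le4E[T\wedge L].\qquad\square$$

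The next lemma shows that the cost of scale $L$ cannot be hidden in the far tail of the energy.

**Lemma 4** *Let $\rho\le L\le H$ and $k(H)\le2^{-12}k(L)$. Every proper schedule $A$ satisfies*

$$k(L)E[T\wedge L]\le2^{10}E[e\wedge K(H)].$$

*Proof* Put $b=K(H)\ge1$. We first show that every proper schedule satisfies

$$k(L)E[T\wedge L]\le7E[e\wedge b]+6k(H)E[T]. \tag{10}$$

From a contact at time 0, run two procedures side by side, each reacting only to its own contacts.

- The first is the crossing procedure for $2H$. It ends at a contact $\zeta\ge2H$ and uses at most $3K(2H)\le6b$ probes in expectation.
- The second starts a run of $A$ at time 0 and at each of its contacts before time $H$. It quits permanently if the first $\lfloor b\rfloor$ probes of a run all fail.

Up to time $\zeta$, the sender probes whenever either procedure asks it to.

Let the runs of the second procedure start at $0=u_1<\cdots<u_\nu<H$. Let $(T_i,e_i)$ be the contact time and energy that run $i$ would have if carried to completion. Given $\nu\ge i$, this pair is distributed as $(T,e)$, so Wald's identity applies. The last run either has $e_\nu>b$ or reaches time $H$. Hence $\sum_{i\le\nu}(T_i+H1\{e_i>b\})\ge H$, and

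$$1/E[\nu]\le E[T]/H+\Pr(e>b). \tag{11}$$

Each $u_i$ is a contact, and $\zeta-u_\nu\ge L$. By subadditivity, the sum of $x\wedge L$ over the gaps $x$ between consecutive contacts in $[0,\zeta]$ is therefore at least $\sum_{i\le\nu}T_i\wedge L$. Applying Eq. 3 with $\psi(x)=k(L)(x\wedge L)$ gives

$$k(L)E[\nu]E[T\wedge L]\le E[\nu]E[e\wedge b]+6b.$$

Divide by $E[\nu]$ and use Eq. 11. Since $b/H=k(H)$ and $b\Pr(e>b)\le E[e\wedge b]$, we obtain Eq. 10.

To control the term $E[T]$, we modify the schedule. Let $l=\lfloor L\rfloor$. Keep $A$ on $[1,l]$, and replace the rest by its acceleration for the process conditioned on $T>l$. If that event has probability zero, change nothing. The new contact time $T'$ and energy $e'$ satisfy $T'\wedge L=T\wedge L$ and

$$E[e'\wedge b]\le129E[e\wedge b].$$

The last inequality follows from Eq. 6 and the identity $(c+x)\wedge b=c\wedge b+x\wedge(b-c)^+$, with $c=|A\cap[1,l]|$. By Eq. 7, applied at the start of the accelerated part, and Lemma 3,

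$$\begin{aligned}E[T']&\le E[T\wedge l]+4E[F_l;T>l]+64\rho\Pr(T>l)\\&\le4E[T\wedge S(L)]+64E[T\wedge L]\le80E[T\wedge L].\end{aligned}$$

The new schedule is proper by Eq. 6. Applying Eq. 10 to it gives

$$\big(k(L)-480k(H)\big)E[T\wedge L]\le903E[e\wedge b].$$

The result follows because $903/(1-480/4096)<2^{10}$. □

**Theorem 2** *Every proper schedule on a fresh process satisfies $E[\varphi(T)]\le2^{17}E[e]$. Consequently, if a clairvoyant policy of finite cost makes contacts $z_0<\cdots<z_p$ up to the delivery of message $N$, then*

$$E[P_N]\ge V_0+2^{-17}E\Big[\sum_{l=1}^p\varphi(z_l-z_{l-1})\Big]. \tag{12}$$

*Proof* Let $L_0=\rho$, and write $k_j=k(L_j)$ and $K_j=K(L_j)$. Let $L_{j+1}$ be the smallest $L$ with

$$K(L)\ge2K_j\quad\text{and}\quad k(L)\le k_j/2.$$

By continuity, one of these is an equality at $L_{j+1}$. Since $K$ is bounded, the sequence ends at some $L_n$. Since $k(L)\to0$, we then have $K(L)<2K_n$ for all $L$.

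We claim that

$$\varphi(\tau)\le2\sum_{j=0}^nk_j(\tau\wedge L_j). \tag{13}$$

For $\tau\le L_0$ the first term suffices, and for $\tau\ge L_n$ the last term does. For $L_j\le\tau\le L_{j+1}$, either $\varphi(\tau)\le K_{j+1}=2K_j$ or $\varphi(\tau)\le k_j\tau=2k_{j+1}\tau$. This proves the claim.

Put $w_j=k_jE[T\wedge L_j]$, so that $w_j\le E[e]$. Let $d=12$. Fix $j$ with $d\le j\le n-d$, and set $\sigma=L_{j-d}$. Then

$$T\wedge L_j\le T\wedge S(\sigma)+(T-S(\sigma))^+\wedge L_j.$$

Given $S(\sigma)=s$ and $T>s$, the rest of the schedule acts on a fresh process and uses at most $e$ probes. Apply Lemma 3 to the first term, and Lemma 4 with $L=L_j$ and $H=L_{j+d}$ to the second. Since $k_j\le2^{-d}k_{j-d}$, we get

$$w_j\le4\cdot2^{-d}w_{j-d}+2^{10}E[e\wedge K_{j+d};\,T>\sigma].$$

Let $I_j=[2^{-d}K_{j-d},K_{j+d})$. Because $K_{j-d}\Pr(T>\sigma)\le w_{j-d}$, the last expectation is at most $2^{-d}w_{j-d}+\int_{I_j}\Pr(e>y)\,dy$. Thus

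$$w_j\le\tfrac13w_{j-d}+2^{10}\int_{I_j}\Pr(e>y)\,dy. \tag{14}$$

The $K_j$ at least double at each step, so $I_j$ and $I_{j'}$ are disjoint when $j'\ge j+3d$. Each $y$ therefore lies in at most $3d$ of these intervals. Sum Eq. 14 over $j$, and use $w_j\le E[e]$ for the at most $2d$ remaining indices:

$$\tfrac23\sum_{j=0}^nw_j\le(2d+3d\cdot2^{10})E[e]=36888\,E[e].$$

By Eq. 13, $E[\varphi(T)]\le110664\,E[e]\le2^{17}E[e]$.

For Eq. 12, the probes up to $z_0$ follow a schedule on the stationary process, so their expected number is at least $V_0$. Equation 3 bounds the rest. □

## 5 On-line control

Our policy has two parts. A *batching rule* watches the arrivals and issues requests for a contact. A *link controller* sees these requests and decides when to probe.

### 5.1 Link controller

The controller sleeps until the first request and then alternates between two modes.

*Search mode.* When a request arrives and no search is under way, consider the delayed process of future sampling slots, conditioned on all observations so far. Let $V$ be its search cost. Choose a schedule with expected energy at most $\frac32V$, and follow its acceleration until a contact occurs. Requests arriving during the search are served by the same contact. By Eq. 6, the search uses at most $200V$ probes in expectation.

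*Tracking mode.* This mode begins at the contact that ends a search and lasts until the next request. Define

$$M_i=\sup\{L\ge\rho:K(L)\le2^iK(\rho)\},\qquad i=0,1,\ldots,$$

and let $I$ be the first index with $M_I=\infty$. The controller runs stages $0,1,\ldots,I$ in order. Stage $i<I$ is the crossing procedure for $M_i$. Stage $I$ follows a set $A_\infty$, restarting it after each contact.

The set $A_\infty$ is chosen so that, for every $\tau$, there are arbitrarily large $L$ with $A_L\cap[1,\tau]=A_\infty\cap[1,\tau]$. Such a set exists by a diagonal argument. It may be finite or empty.

**Lemma 5** *Let tracking start from a contact at time 0. For an integer $\tau\ge0$, let $P(\tau)$ be the number of probes in $(0,\tau]$. Let $V(\tau)$ be the search cost of the process after $\tau$, conditioned on the observations up to $\tau$. Then*

$$E[P(\tau)+V(\tau)]\le12K(\tau\vee\rho).$$

*Proof* Let $i$ be the first index with $M_i>\tau$. Then $2^iK(\rho)\le2K(\tau\vee\rho)$. This is clear for $i=0$. For $i\ge1$ it follows from $M_{i-1}\le\tau$ and $K(M_{i-1})=2^{i-1}K(\rho)$.

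If $i=I$, replace stage $I$ by the crossing procedure for some $L>\tau$ with $A_L\cap[1,\tau]=A_\infty\cap[1,\tau]$. This changes no probe up to time $\tau$, so it changes neither $P(\tau)$ nor $V(\tau)$. Moreover, $K(L)\le2^IK(\rho)$.

In either case, let stages $0,\ldots,i$ run to completion. By Lemma 1, their expected number of probes is at most

$$3\sum_{j\le i}2^jK(\rho)\le12K(\tau\vee\rho).$$

They end with a contact after $\tau$. Their probes therefore include those counted by $P(\tau)$, and also those from slot $\tau+1$ to the next contact. The conditional expected number of the latter is at least $V(\tau)$. □

**Theorem 3** *Let requests be issued at integer times $t_0<t_1<\cdots$ that do not depend on $\mathcal S$, each revealed when it occurs, with $\ell_i=t_i-t_{i-1}\ge\rho$. Let $c_i$ be the first contact of the link controller after $t_i$. Then $E[c_i-t_i]\le68\rho$ for every $i$, and the expected number of probes up to $c_n$ is at most*

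$$200V_0+2400\sum_{i=1}^nK(\ell_i).$$

*Proof* The first search acts on the stationary process and uses at most $200V_0$ probes in expectation. Let $i\ge1$. If $c_{i-1}>t_i$, then $c_i=c_{i-1}$ and no further probes are counted. Otherwise, tracking starts at $c_{i-1}$, runs for a time $\tau<\ell_i$, and is followed by a search. Given $c_{i-1}$, Lemma 5 bounds the expected number of probes in $(c_{i-1},c_i]$ by

$$E[P(\tau)+200V(\tau)]\le2400K(\ell_i).$$

For the latency, fix $i$. For $j\le i$, let $Y_j$ be the event that a search starts at $t_j$ and has no contact up to $t_i$. These events partition the sample space. Apply Eq. 7 with $t=t_i-t_j$, conditionally on the observations up to $t_j$. This gives

$$E[c_i-t_i;\,Y_j]\le E[4F_{t_i}+64\rho;\,Y_j].$$

Summing over $j$ and using Eq. 1 completes the proof. □

### 5.2 Batching rule and competitive ratio

Define

$$U(s,t)=\sum_{j:\,s<a_j\le t}(t-a_j).$$

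The first request is issued at $t_0=a_1$. For $i\ge1$, request $i$ is issued at the first integer time $t_i\ge t_{i-1}+\rho$ for which

$$U(t_{i-1},t_i)\ge\alpha K(t_i-t_{i-1}). \tag{15}$$

A message is counted in $U$ even if some contact has already delivered it, so the request times do not depend on $\mathcal S$. Let $\pi^*$ be this rule combined with the link controller. It is deterministic and causal, and it is constructed from $g$ and $\alpha$ alone.

We compare $\pi^*$ with a deterministic batching problem. For integers $z_0<\cdots<z_p$ with $z_p>a_N$, let $z(t)$ be the first $z_l$ strictly after $t$. Taking the infimum over all such sequences, define

$$\Psi_N(a)=\inf_z\Big\{\sum_{j=1}^N\big(z(a_j)-a_j\big)+\alpha\sum_{l=1}^p\varphi(z_l-z_{l-1})\Big\}, \tag{16}$$

$$\Phi_N(a)=\rho N+\alpha V_0+\Psi_N(a).$$

The first two terms of $\Phi_N$ are the unavoidable wait for a sampling slot and the cost of first finding the receiver. Once $\varphi$ is given, $\Psi_N$ is the value of a shortest path problem.

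**Theorem 4** *Let the sampling slots form a stationary renewal process with $E[X^2]<\infty$, and let $\alpha>0$. For every arrival sequence $a$ and every $N\ge1$,*

$$2^{-17}\Phi_N(a)\le\mathrm{OPT}_N(a)\le C_N(\pi^*,a)\le2^{13}\Phi_N(a).$$

*In particular, $C_N(\pi^*,a)\le2^{30}\,\mathrm{OPT}_N(a)$. For every arrival process independent of the sampling process, $J(\pi^*)\le2^{30}J(\pi)$ for every clairvoyant policy $\pi$.*

*Proof* Consider a clairvoyant policy $\pi$ of finite cost. Since $D_j\ge F_{a_j}$, we have $E[\sum_{j\le N}D_j]\ge\rho N$. Its contacts up to the delivery of message $N$ are a.s. feasible in Eq. 16. Together with Eq. 12, this gives

$$\Phi_N(a)\le2E\Big[\sum_{j\le N}D_j\Big]+2^{17}\alpha E[P_N]\le2^{17}C_N(\pi,a).$$

For the upper bound, call $(t_{i-1},t_i]$ *phase* $i$. Let $n$ be the first index with $t_n\ge a_N$; it exists because $K$ is bounded. Put $\Sigma=\sum_{i=1}^nK(\ell_i)$.

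If $\ell_i-1<\rho$, each message of phase $i$ arrives less than $\rho$ before $t_i$. Otherwise, Eq. 15 failed at time $t_i-1$, so $U(t_{i-1},t_i-1)<\alpha K(\ell_i)$, and the final slot adds at most $1\le\rho$ per message. The first $N$ messages therefore wait at most $\alpha\Sigma+\rho N$ in total for their requests. By Theorem 3,

$$C_N(\pi^*,a)\le69\rho N+200\alpha V_0+2401\alpha\Sigma. \tag{17}$$

Now fix a feasible $z$ in Eq. 16. Set aside phase $n$ and the phase containing $z_0$, if any. They contribute at most $2V_0$ to $\Sigma$. Every other phase $i<n$ ends before $a_N$ and falls into one of two cases.

**Case 1** The phase contains no $z_l$. Its messages then contribute at least $U(t_{i-1},t_i)\ge\alpha K(\ell_i)$ to the first sum in Eq. 16.

**Case 2** The phase contains some $z_l$. Then $z_0\le t_{i-1}$ and $z_p>t_i$, so the phase is covered by the gaps of $z$ that have an endpoint in it. By Lemma 1, $K(\ell_i)=\varphi(\ell_i)$ is at most the sum of $\varphi$ over those gaps. Each gap is used by at most two phases.

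It follows that $\alpha\Sigma\le2\Psi_N(a)+2\alpha V_0$. Substituting in Eq. 17 gives $C_N(\pi^*,a)\le5002\,\Phi_N(a)\le2^{13}\Phi_N(a)$. The statement about $J$ follows by conditioning on the arrivals. □

*Remark 1* For geometric $X$, the slotted counterpart of Poisson sampling, every schedule has expected energy $m$, so $K\equiv m$. We may take $A_L=\{t:t>L\}$, which makes the tracking mode silent. Apart from the minimum spacing of requests, Eq. 15 is then the rule of Dooly et al. (2001) with price $\alpha m$. For constant $X$ we have $K\equiv1$.

## 6 Two impossibility results

### 6.1 Policies that are silent with an empty buffer

Time-based batching, queue-length-based batching and their hybrids probe only when a message is waiting. No such policy has a guarantee like Theorem 4, however it places its probes.

**Theorem 5** *For every $R$, there are a distribution $g$ with five-point support, a weight $\alpha$, a periodic arrival sequence and a causal policy $\pi_0$ such that $J(\pi)\ge R\,J(\pi_0)$ for every clairvoyant policy $\pi$ that never probes with an empty buffer.*

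*Proof* Let $n$ be large and even, and let $X-n^5$ be uniform on $\{0,1,n,n^2,n^3\}$. Put $\Delta=n^6$, $a_j=j\Delta$ and $\alpha=n^4$.

The policy $\pi_0$ probes every slot until its first contact. After each contact it probes the five possible positions of the next sampling slot. It uses $O(n)$ probes per message and has delay $O(n^5)$, so $J(\pi_0)=O(n^5)$.

For a fresh process, let $u(x)=\Pr(x\in\mathcal S)$ and $u^*=\sup_{x\ge\Delta/2}u(x)$. For $x\ge\Delta/2$ we have the renewal equation $u(x)=\sum_yg(y)u(x-y)$. By induction, $u^*$ is at most the maximum of $u$ on $[\Delta/2-2n^5,\Delta/2)$.

A sum of inter-sampling times in this range has fewer than $n/2$ terms. Its expansion in base $n$ therefore determines the number of terms, which is at least $n/2-2$, and how often each of the five values occurs. Each nonzero $u(x)$ in the range is thus a single multinomial probability with five equally likely outcomes. Stirling's formula gives $u^*=O(n^{-2})$.

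Let $b=\lfloor1/(4u^*)\rfloor=\Omega(n^2)$. A union bound over the first $b$ probes shows that every schedule on a fresh process satisfies

$$\Pr(T\ge\Delta/2)\le\Pr(e>b)+bu^*\le E[e]/b+\tfrac14. \tag{18}$$

Let $\pi$ have finite cost and never probe with an empty buffer. Let $z_0<\cdots<z_p$ be its contacts up to the delivery of message $N$, so that $p\le N-1$. There is at most one contact in each interval $(a_j,a_{j+1}]$. Hence at least $N-1-p$ of the first $N$ messages wait longer than $\Delta$. Also, one of any two consecutive gaps is at least $\Delta/2$, so there are at least $(p-1)/2$ such gaps.

Summing Eq. 18 over the gaps, conditionally at each contact, gives $E[P_N]\ge b(E[p]/4-1/2)$. Therefore

$$C_N(\pi,a)\ge\Delta(N-1-E[p])+\alpha b\big(E[p]/4-1/2\big).$$

It follows that $J(\pi)\ge\min(\Delta,\alpha b/4)=\Omega(n^6)$, and we let $n$ grow. □

### 6.2 Sampling processes that are not renewal

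The next result shows that advance knowledge of the traffic can be worth an unbounded factor once the renewal assumption is dropped.

**Theorem 6** *For every $R$, there are a stationary sampling process with bounded inter-sampling times, an independent Bernoulli arrival process, a weight $\alpha$ and a clairvoyant policy $\pi_0$ such that $J(\pi)\ge R\,J(\pi_0)$ for every causal policy $\pi$. This holds even if $\pi$ knows the laws of both processes.*

*Proof* Let $n=2^h$ be large. Divide time into frames of $n+4$ blocks, each block having $n$ slots. Every frame has an independent key $\kappa$, uniform on $\{1,\ldots,n\}$, and its sampling slots are as follows:

- Blocks 1 and 3 have none, and block 2 consists entirely of sampling slots.
- The first $h$ slots of block 4 spell $\kappa-1$ in binary, and the rest of that block has none.
- In each of the remaining $n$ *data blocks*, only slot $\kappa$ is a sampling slot.

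Shift the frames by a uniform offset to make the process stationary. At each integer time, one message arrives with probability $n^{-3}$. Let $\alpha=n$.

The policy $\pi_0$ probes every slot for three frame lengths, at finite expected cost. This locates the frames, since only block 2 contains $n$ consecutive sampling slots. For each later message, it selects the first data block that begins after the arrival. It reads the key of that frame with $h$ probes, before the arrival if necessary, and delivers the message with one more probe. Hence $J(\pi_0)\le6n+n(h+1)$.

Now consider a causal policy in one frame. Condition on the offset, the random choices of the policy and the entire history before the frame.

**Case 1** In the absence of new arrivals, the policy would probe in the first half of the frame. Then it pays at least $\alpha=n$ in this frame with probability $1-O(1/n)$.

**Case 2** In the absence of new arrivals, it would not probe in the first half. With probability $\Omega(1/n)$, the first arrival of the frame occurs in the first half and after block 4. The policy has then observed nothing about the key, and each further probe in the frame tests one value of it. With probability at least $1/2$, none of its first $n/2$ probes in the frame succeeds. On that event, either it makes at least $n/2$ probes or the message waits until the end of the frame. Both outcomes cost at least $n^2/2$ within the frame.

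In both cases the cost accrued in the frame, capped at $n^2$, has conditional mean $\Omega(n)$. Whether a frame begins before $a_N$ is known when it begins, and for large $N$ the expected number of such frames is $\Omega(Nn)$. The costs of all but the last of them are included in $C_N$. Hence $J(\pi)=\Omega(n^2)$, and the ratio is $\Omega(n/\log n)$. □

## 7 Conclusions

For a slotted LPL link with a known stationary renewal sampling process of finite variance, independent of the traffic, knowledge of future arrivals is worth at most an absolute constant factor. Up to such a factor, the sampling distribution affects the optimal cost only through $\rho$, $V_0$ and the function $\varphi$. A sender can attain this performance by requesting a contact when the accumulated delay reaches the current price, provided that it also tracks the receiver between requests. Neither probing with an empty buffer nor the renewal assumption can simply be dropped.

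Our constants are far too large to predict the performance of a deployed node, and the best competitive ratio remains to be determined. The policy also uses nearly optimal schedules for $k(L)$ and $V$. These depend only on $g$ and the observed probe outcomes, but we have not shown that they can be computed efficiently. Continuous time, an unknown sampling distribution and several independent receivers are not covered by our proofs.
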